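# Worst-Case Limits of Sharpness-Aware Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang and Khanna find that sharpness-aware minimization (SAM) helps machine unlearning, during both pretraining and unlearning, and that it lowers the need for retain signal. We ask how far these benefits extend beyond their data model. We take convex, smooth, Lipschitz losses with weight decay and condition number at most two, train from zero without momentum, and measure error by the Wasserstein distance to the retrained model. After $k$ of $n$ examples are deleted, an SGD model has error $O(k/n)$ without any unlearning.

For SAM with radius $\rho$, every gradient-based unlearner that spends at most one twentieth of the cost of retraining has worst-case error $\Omega(\rho)$, even if it holds the entire pretraining record. This is true for every batch size, every $1\le k\le n/2$, and every run of at least 200 epochs whose step sizes do not decay too quickly. The order $\rho$ is tight. For slightly longer runs and $\log_2 n\le k\le n/4$, beating this error in dimension $O(\log n)$ requires $\Omega(n)$ stored bits or random retain examples. We also give an example where SAM with NegGrad converges $\Omega(\rho)$ away from the retrained model for every retain weight in $[1/2,1)$.

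## 1 Introduction

Machine unlearning is worthwhile only when it is much cheaper than retraining. The saving depends on the pretraining optimizer, which determines both the starting model and the retrained model that unlearning must imitate. Can an optimizer reduce the retain data that unlearning needs? Can it also remove the saving altogether?

Tang and Khanna (2025) study the first question for SAM (Foret et al., 2021). Building on the signal-noise analysis of Chen et al. (2023), they argue that in a two-layer ReLU network, NegGrad needs a smaller retain weight with SAM than with SGD. Their experiments use the retrained model as reference and suggest that SAM improves unlearning methods quite generally. On CIFAR-100 they unlearn for 10 epochs after pretraining for 200. A natural next step would be a guarantee that needs only regularity of the loss, like those available for SGD.

We show that such a guarantee fails already for well-conditioned convex problems, and we find the size of the failure. Our setting is Assumption 2.1: zero initialization, no momentum, and weight decay outside the ascent step. (1) The normalized ascent step lets SAM pass a signal along a long chain of examples without attenuation, and then convert it into a displacement of order $\rho$. (2) One forget example can block this chain during pretraining. An unlearner must then discover the chain link by link, at about half an epoch per link. (3) As an unlearning optimizer, SAM can treat an arbitrarily small forget weight as a large one.

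Our contributions are the following.

**Time Lower Bound:** For runs of at least 200 epochs with a schedule such as $\eta_t\propto1/(t+2)$, an unlearner with one twentieth of the gradient budget of SAM retraining has worst-case error $\Omega(\rho)$. Doing nothing adds only $2\rho$ to the SGD bound.

**Memory Lower Bound:** For slightly longer runs and $\log_2 n\le k\le n/4$, the same error persists in dimension $O(\log n)$ until stored bits and sampled retain examples together number $\Omega(n)$.

**Retain Weight and Exact Sharpness:** We give a one-dimensional example in which raising the retain weight makes SAM with NegGrad worse. We also show that the exact full-batch sharpness-aware minimizer has deletion sensitivity of order $\sqrt{k/n}$, between those of SGD and SAM.

## 2 Preliminaries

### 2.1 Losses and Training

A dataset $\mathcal S$ consists of $n$ losses $\ell_i:\mathbb R^d\to\mathbb R$. The forget set $\mathcal F$ has size $k$, and the retain set $\mathcal R=\mathcal S\setminus\mathcal F$ has size $m=n-k$. Write $\mathcal L(w,\mathcal I)$ for the average loss over $\mathcal I$. With weight decay $\mu>0$, training follows

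$$w_{t+1}=(1-\mu\eta_t)w_t-\eta_t\nabla\mathcal L(w_t+\rho u_t,\mathcal I_t),\qquad 0\le t<T.\tag{1}$$

SGD has $u_t=0$. SAM has $u_t=\nabla\mathcal L(w_t,\mathcal I_t)/\|\nabla\mathcal L(w_t,\mathcal I_t)\|$, with $u_t=0$ if this gradient vanishes. As in the objective of Foret et al., weight decay is outside the ascent step.

**Assumption 2.1.**

1. Each $\ell_i$ is convex and $G$-Lipschitz, with a $\mu$-Lipschitz gradient, and $G\ge\mu\rho$.
2. We have $1\le k\le n/2$ and $1\le B\le m$. Batches are independent uniform $B$-subsets of the training set.
3. We have $w_0=0$ and $0<\eta_t\le1/(2\mu)$. Pretraining on $\mathcal S$ and retraining on $\mathcal R$ use the same optimizer, $T$, $B$ and step sizes.

The regularized objective has condition number at most two. Our hard instances have $G=\mu\rho$, so they also belong to every larger loss class. Define

$$T_1=\frac{TB}{m},\qquad \Gamma=1-\prod_{T/2\le t<T}(1-\mu\eta_t),\qquad \Delta=\frac{\rho\,\Gamma}{1000}.$$

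Here $T_1$ is the number of retraining epochs. We have $\Gamma\ge1-1/e$ whenever $\mu\sum_{t\ge T/2}\eta_t\ge1$. The *standard schedule* $\eta_t=1/(\mu(t+2))$ gives $\Gamma=\lfloor T/2\rfloor/(T+1)$.

### 2.2 Unlearning Error and Budget

Let $w^{\mathcal R}$ be the retrained model and $\widehat w$ the unlearner's output. Both are random. The **error** is the 1-Wasserstein distance between their laws, that is, the infimum of $\mathbb E\|\widehat w-w^{\mathcal R}\|$ over couplings.

A **$q$-query unlearner** is a randomized algorithm with unlimited computation. It receives the forget losses in full, together with every batch, iterate and gradient from pretraining. It then makes at most $q$ adaptive queries $(i,w)\in\mathcal R\times\mathbb R^d$, each returning $\ell_i(w)$ and $\nabla\ell_i(w)$.

This model includes NegGrad and Sharp MinMax with any base optimizer, as well as restarts from checkpoints. SAM retraining uses $2TB$ queries.

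### 2.3 Stability of SGD

Our baseline follows from the contraction argument of Hardt et al. (2016) and the usual analysis of SGD.

**Proposition 2.2** (Cheap unlearning). *Under Assumption 2.1:*

1. *Returning the pretrained model has error at most $2Gk/(\mu n)$ for SGD, and at most $2\rho+2Gk/(\mu n)$ for SAM.*
2. *With the standard schedule and $1\le q\le T$, there is a $q$-query unlearner with error at most $2G/(\mu\sqrt q)$ for SGD, and at most $\rho+2G/(\mu\sqrt q)$ for SAM.*

The proof is in App. D.1. Both SAM bounds contain a term of order $\rho$ that does not shrink with $n$ or $q$. We show next that this term is necessary.

## 3 Limits of Sharpness-Aware Unlearning

We first isolate the effect of normalization in one dimension. We then repeat this effect along a chain to obtain lower bounds for arbitrary unlearners.

### 3.1 NegGrad in a Flat Basin

NegGrad (Kurmanji et al., 2023) starts from the pretrained model and applies (1) to

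$$\alpha\mathcal L(w,\mathcal I^{\mathcal R}_t)-(1-\alpha)\mathcal L(w,\mathcal I^{\mathcal F}_t).$$

We take its step sizes in $(0,1/(2\mu)]$, with infinite sum.

**Proposition 3.1** (Retain weight under NegGrad). *Let Assumption 2.1 hold and let $\alpha\in[1/2,1)$.*

1. *On every dataset, NegGrad with SGD stays within $2G(1-\alpha)/\mu$ of SGD fine-tuning on the same retain batches.*
2. *There is a one-dimensional dataset, independent of $\alpha$, whose retrained model is $0$ under both optimizers. After either kind of pretraining, NegGrad converges to $(1-\alpha)\rho/20$ with SGD and to $\alpha\rho/20$ with SAM.*

The proof is in App. D.2. Where the retain loss is flat, the forget term alone sets the ascent direction, and normalization cancels its weight $1-\alpha$. The relaxed retain weight in Tang and Khanna's signal-surplus lemma therefore does not extend to this loss class.

### 3.2 SAM as a Relay

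A **relay** consists of unit vectors $a_1,\dots,a_K\in\mathbb R^p$ with $K\ge2$, a set of $D\ge1$ *flags*, and a list of *gates*. Every flag and gate is owned by one example. A gate has a level $l\in\{1,\dots,K+1\}$ and a set $I$ of flags that block it. Only gates at one designated level $l^*$ may have $I\ne\emptyset$. An example owns at most one flag and at most one gate per level.

A batch sequence moves a token through the relay. Its position starts at $P_0=0$, with all flags lowered. At step $t$:

- The token advances by one if $\mathcal I_t$ contains the owner of a gate of level $P_t+1$ whose blocking flags are all lowered. Otherwise it stays.
- Every flag whose owner is in $\mathcal I_t$ is raised from time $t+1$ onward.

The vectors $a_l$ do not affect this process. They specify where in parameter space the token is stored.

**Lemma 3.2** (SAM runs any relay). *Fix $T$, $B$ and step sizes as in Assumption 2.1. For every relay there are losses on $\mathbb R^{Kp+D+2}$ that satisfy the assumption with $G=\mu\rho$, and a coordinate $y$, such that SAM behaves as follows on every sequence of batches of size $B$:*

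1. *If $P_T\le K$, then $y_T=0$.*
2. *If $P_t=K+1$ for some $t\le T/2$, then $y_T\ge\Delta$.*

The construction and proof are in App. D.3. A gate writes a small multiple of $a_l$ into the weights. The normalized ascent step enlarges that multiple to a fixed size, so the next gate can read it at the perturbed point. This restores the signal at every level. The last gate turns the ascent direction permanently, which produces a constant force on $y$.

### 3.3 The Cost of Unlearning

**Theorem 3.3** (Time lower bound). *Fix $n,k,B,T$ and step sizes as in Assumption 2.1, with $T_1\ge200$, and pretrain with SAM. For every $q$-query unlearner with $q\le TB/10$, there are a dataset satisfying the assumption in dimension $O(T_1^2\log(TB))$ and a forget set of size $k$ on which its error is at least $\Delta/3$.*

The proof is in App. D.4. Running SAM for $T_2$ epochs over $\mathcal R$ takes $2T_2m$ queries. The theorem thus covers $T_2\le T_1/20$, the epoch ratio in Tang and Khanna's CIFAR-100 experiments. It applies to a single deletion, however long the training run.

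**Corollary 3.3.1** (Separation from SGD). *In the setting of Theorem 3.3, take $G=\mu\rho$ and the standard schedule. Let $\mathcal E(q)$ be the best worst-case error of a $q$-query unlearner, over datasets of all dimensions. Then*

$$\frac{\rho}{7000}\le\mathcal E_{\rm SAM}(q)\le3\rho\quad(q\le TB/10),\qquad\mathcal E_{\rm SAM}(2TB)=0,$$

$$\mathcal E_{\rm SGD}(q)\le2\rho\min\{k/n,\;q^{-1/2}\}\quad(q\le T).$$

This follows from Proposition 2.2 and Theorem 3.3, since $T\ge T_1\ge200$ gives $\Gamma\ge0.49$. Up to constants, the best worst-case strategy after SAM pretraining is either to do nothing or to retrain.

A learner could instead prepare for deletions in advance. An **$(M,s)$-scheme** stores an arbitrary, possibly randomized, $M$-bit function of $\mathcal S$, which includes any stored model. Given a request, it sees this string, the forget examples, and full descriptions of $s$ independent uniform retain examples.

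**Theorem 3.4** (Memory lower bound). *Fix parameters as in Assumption 2.1, with $\log_2n\le k\le n/4$ and $T_1\ge200+3\log_2\log_2n$, and let the retraining optimizer be SAM. For every $(M,s)$-scheme with $M+s\le n/200$, there are a dataset satisfying the assumption in dimension $O(\log n)$ and a forget set of size $k$ on which its error is at least $\Delta/3$.*

The proof is in App. D.5. On the same datasets, a rounded SGD model occupies $O(\log^2n)$ bits and has error $O(\rho k/n)$ with no retain examples.

### 3.4 Exact Inner Maximization

To separate the SAM algorithm from the objective that motivates it, let

$$w^\sharp(\mathcal S)=\arg\min_w\Big[\max_{\|e\|\le\rho}\mathcal L(w+e,\mathcal S)+\frac\mu2\|w\|^2\Big].$$

**Proposition 3.5** (Square-root sensitivity). *Under Assumption 2.1 with $G=\mu\rho$,*

$$\tfrac12\rho\sqrt{k/n}\;\le\;\sup_{\mathcal S,\mathcal F}\|w^\sharp(\mathcal S)-w^\sharp(\mathcal R)\|\;\le\;3\rho\sqrt{k/n}.$$

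The proof is in App. D.6. Minimizing sharpness exactly already raises the sensitivity from $k/n$ to $\sqrt{k/n}$, but it still vanishes with the forget ratio. The sensitivity of the SAM algorithm does not.

## 4 Conclusion

Any general unlearning benefit of SAM requires assumptions beyond convexity, smoothness and good conditioning. Under the conditions of our theorems, SAM pretraining adds a worst-case error of order $\rho$. Removing it can take a constant fraction of the cost of retraining, and storing enough to avoid it can take linearly many bits. A natural next problem is to find conditions on the data, weaker than the signal-noise model, that rule out long relays.

## A Related Works

### A.1 Limits of Machine Unlearning

Van Waerebeke et al. (2025) introduce the ratio of unlearning time to retraining time. For strongly convex losses that need not be smooth, they identify a regime where certified unlearning is asymptotically no faster than retraining. Our bound holds for smooth losses, at an accuracy independent of $n$ and $T$ when $\Gamma$ is bounded below, and without a privacy constraint.

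Radić et al. (2026) bound forget-only unlearning using datasets that share a trained model but have different retrained models. Theorem 3.3 uses the same principle and also allows many epochs of adaptive retain access. Their paper and Cherapanamjeri et al. (2025) prove memory bounds for other learning problems. Mavrothalassitis et al. (2025) exhibit failures of descent-ascent methods caused by dependence between the retain and forget sets.

### A.2 Sharpness-Aware Minimization

Si and Yun (2023) observe that normalized ascent can make a smooth loss behave like a nonsmooth one. Schliserman et al. (2025) construct smooth convex problems on which full-batch sharpness-aware methods generalize poorly. Their use of flat regions and steered perturbations is the closest precedent for our construction. Tan et al. (2024) prove stability bounds for SAM when the individual losses are strongly convex. In (1), strong convexity comes from weight decay outside the ascent step. These works do not address the cost of unlearning.

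### A.3 Proof Techniques

Hiding a chain of random directions is a standard method for oracle lower bounds; see Woodworth and Srebro (2016). The last step of Theorem 3.4 is the lower bound for the index problem (Kremer et al., 1999). The upper bound in Proposition 3.5 uses the usual perturbation argument for strongly convex minimizers (Bonnans and Shapiro, 2000).

## B Limitations and Future Work

Our results concern worst-case distance to retraining. They do not refute Tang and Khanna's test-error statements for their network, or their experiments. The relay losses are constructed for the proof and depend on the batch size and schedule. We do not cover momentum, random initialization, adaptive SAM, or weight decay inside the ascent step during pretraining. The bounds match only for constant condition number and $\Gamma$ bounded below, and we have not optimized constants.

## C Table of Notations

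| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $n,k,m$ | Sizes of $\mathcal S,\mathcal F,\mathcal R$ | $P_t$ | Token position |
| $T,T_1,B$ | Steps, epochs, batch size | $K,D$ | Numbers of blocks and flags |
| $\mu,\rho$ | Weight decay, SAM radius | $x_l,b_j$ | Token block, flag coordinate |
| $\Delta$ | Output displacement | $y,z$ | Output and steering coordinates |

## D Detailed Formulations and Proofs

Substituting $\ell(w)=\mu\rho^2\widetilde\ell(w/\rho)$ and $\widetilde\eta_t=\mu\eta_t$ reduces all statements to $\mu=\rho=1$ and $G\ge1$. We use these units throughout.

Write $v_t=w_t+u_t$, and call $\phi_t=-\nabla\mathcal L(v_t,\mathcal I_t)$ the *force*. Unrolling (1) gives

$$w_t=\sum_{s<t}\pi_{s,t}\phi_s,\qquad\pi_{s,t}=\eta_s\prod_{s<r<t}(1-\eta_r),\qquad\sum_{t'\le s<t}\pi_{s,t}=1-\prod_{t'\le s<t}(1-\eta_s)\le1.\tag{2}$$

Set $\varpi=\min_{s<T}\pi_{s,T}>0$. Then $\pi_{s,t}\ge\varpi$ for $s<t\le T$.

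For $c>0$, define the ramp $H_c$ by $H_c(0)=0$ and $H_c'(r)=\min\{1,\max\{0,r/c\}\}$. It is convex, nondecreasing, 1-Lipschitz and $(1/c)$-smooth. It vanishes for $r\le0$ and has slope one for $r\ge c$.

### D.1 Proof of Proposition 2.2

For every batch, the map $w\mapsto(1-\eta_t)w-\eta_t\nabla\mathcal L(w,\mathcal I)$ is $(1-\eta_t)$-Lipschitz, because its Jacobian is symmetric with eigenvalues in $[0,1-\eta_t]$ almost everywhere. Adding errors $\eta_te_t$ to the updates therefore changes the final iterate by at most

$$\sum_{t<T}\pi_{t,T}\|e_t\|.\tag{3}$$

For part 1, couple the batches by replacing the members of $\mathcal I_t\cap\mathcal F$ with uniformly chosen distinct members of $\mathcal R\setminus\mathcal I_t$. By symmetry, the result is a uniform $B$-subset of $\mathcal R$. The gradient changes by at most $2G|\mathcal I_t\cap\mathcal F|/B$, whose mean is $2Gk/n$. This gives the SGD bound. The SAM perturbation changes each gradient by at most one, so by (3) each SAM run is within distance one of the SGD run on the same batches. This gives the SAM bound.

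For part 2, let $w^*$ minimize the regularized retain loss, so that $\|w^*\|\le G$. For SGD on $\mathcal R$ with any batch size, put $A_t=\mathbb E\|w_t-w^*\|^2$. Contraction of the full-gradient step and unbiasedness of the batch gradient give

$$A_{t+1}\le(1-\eta_t)^2A_t+\eta_t^2G^2.$$

With $\eta_t=1/(t+2)$, induction yields $A_t\le G^2/(t+1)$. Output the result of $q$ steps with batch size one. Its error relative to SGD retraining is at most $G/\sqrt q+G/\sqrt T\le2G/\sqrt q$. SAM retraining adds at most one. ∎

### D.2 Proof of Proposition 3.1

The NegGrad gradient differs from the retain gradient by at most $2G(1-\alpha)$, so (3) gives part 1.

For part 2, give every retain example the loss $\ell(w)=\frac1{20}H_{1/2}(|w|-\frac14)$, and every forget example the loss $\ell(w)+w/20$. Retraining stays at zero. All gradients have magnitude at most $1/10$, so all pretraining and unlearning iterates satisfy $|w|\le1/10$.

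The NegGrad objective is $(2\alpha-1)\ell(w)-(1-\alpha)w/20$. Its derivative at every iterate is $-(1-\alpha)/20$, so the SGD force is $(1-\alpha)/20$. SAM evaluates the derivative at $w-1\le-0.9$, where $\ell'=-1/20$. Its force is $(2\alpha-1)/20+(1-\alpha)/20=\alpha/20$. Since $\sum_t\eta_t=\infty$, each run converges to its constant force. ∎

### D.3 Proof of Lemma 3.2

**Construction.** Write $w=(z,y,x_1,\dots,x_K,b_1,\dots,b_D)$, where $x_l\in\mathbb R^p$ and the other coordinates are scalars. Set

$$\varepsilon=\frac1{10\sqrt{K+D}},\qquad\delta=\varepsilon^5,\qquad\lambda=\frac\varepsilon{30},\qquad\theta=\frac{\varpi\lambda\delta}{2B},\qquad\xi=\frac\theta4.$$

Note that $\varepsilon^2\le1/300$. Define the linear forms $r_0=\varepsilon z$, $r_l=\langle a_l,x_l\rangle$ for $1\le l\le K$, and $r_{K+1}=y$. Let $g_i$ be the sum of the following terms over the gates and flags that example $i$ owns:

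$$\text{gate }(l,I):\quad\delta H_{\varepsilon/4}\Big(r_{l-1}-\sum_{j\in I}b_j-\lambda r_l-\frac\varepsilon4\Big),\qquad\text{flag }j:\quad\delta H_{\varepsilon/4}\Big(r_0-\lambda b_j-\frac\varepsilon4\Big).$$

All examples share the two functions

$$Q(w)=z+\tfrac43H_\theta(y)+\varepsilon\sum_lH_\theta(\|x_l\|)+\varepsilon\sum_jH_\theta(b_j),$$

$$\Lambda(w)=\tfrac1{100}\big[H_{0.2}(z-y/8-0.1)+H_{0.2}(z+y/8-0.75)\big].$$

Let $\zeta(r)$ equal $1$ for $r\le2$, equal $1-3(r-2)^2+2(r-2)^3$ on $[2,3]$, and equal $0$ for $r\ge3$. The losses are

$$\ell_i(w)=\xi Q(w)+\Lambda(w)+\tfrac14H_2\big(\|w\|-\tfrac32\big)+\zeta(\|w\|)\,g_i(w).\tag{4}$$

**Regularity.** Each summand of (4) has a Lipschitz gradient, so it suffices to bound Hessians almost everywhere. The function $g_i$ is convex and $g_i(0)=0$. It has at most $2(K+D)$ terms, and the linear form in each has squared norm at most $K+D$. Hence

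$$\|\nabla g_i\|\le\varepsilon^2/500,\qquad\|\nabla^2g_i\|\le8\cdot10^{-4}.$$

We have $|\zeta'|\le3/2$, $|\zeta''|\le6$, and $|g_i|\le3\varepsilon^2/500$ on the ball of radius three. The last summand of (4) therefore has Hessian norm at most $8\cdot10^{-4}+21\varepsilon^2/500\le10^{-3}$.

The first three summands are convex. The last has a positive semidefinite Hessian outside the shell $2\le\|w\|\le3$. On that shell, the third summand has Hessian eigenvalues at least $1/32$. Thus $\ell_i$ is convex. Its smoothness constant is at most $\frac13+0.11+\frac18+10^{-3}<1$, and its gradient norm is at most $2\xi+0.03+\frac14+\varepsilon^2<1$.

**The iterates stay small.** On the ball of radius $3/2$ we have $\ell_i=\xi Q+\Lambda+g_i$, and

$$\|\nabla_{(x,b)}\ell_i\|\le\varepsilon^2,\qquad0\le\partial_z\ell_i\le0.021,\qquad|\partial_y\ell_i|\le0.002.$$

By (2) and induction, every iterate satisfies

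$$\|(x,b)\|\le\varepsilon^2,\qquad-0.021\le z\le0,\qquad|y|\le0.002,\tag{5}$$

and every $v_t$ lies in that ball.

At $w_t$, both ramp arguments in $\Lambda$ are negative. Every gate or flag argument is at most $\varepsilon/10+0.002\lambda-\varepsilon/4<0$. Consequently, for every batch,

$$u_t=\nabla Q(w_t)/\nu_t,\qquad\nu_t=\|\nabla Q(w_t)\|\ge1.$$

The $(x,b)$ part of $\nabla Q$ always has norm at most $1/10$.

**Induction.** We prove the following statements at every time $t$.

- **(a)** If $P_t\le K$, then $y=0$ and $x_l=0$ for all $l>P_t$. If also $P_t\ge1$, then $x_{P_t}=ra_{P_t}$ with $r\ge\theta$.
- **(b)** If $P_t<l^*$, then $b_j=0$ for lowered flags and $b_j\ge\theta$ for raised flags.
- **(c)** If $P_t=K+1$, then $y\ge\theta$.

They hold at $t=0$. Suppose that they hold up to time $t$.

*Case $P_t\le K$.* Here $1/\nu_t\in[0.99,1]$. At $v_t$ we therefore have $z\in[0.969,1]$, $y=0$, and $x_l=0$ for $l>P_t$. Both ramps in $\Lambda$ have slope one, so their forces on $y$ cancel. The term $\xi Q$ exerts no force on $y$ or on these zero blocks. Whether $P_t=0$ or $P_t\ge1$,

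$$0.96\,\varepsilon\le r_{P_t}(v_t)\le\varepsilon/\nu_t+\varepsilon^2.$$

If $P_t<l^*$, then (b) shows that at $v_t$ lowered flags have coordinate zero and raised flags have coordinate at least $\varepsilon/\nu_t$. If $P_t\ge l^*$, no gate above level $P_t$ involves flags. The gates above level $P_t$ thus behave as follows at $v_t$:

- An unblocked gate of level $P_t+1$ has argument at least $0.71\varepsilon$, so its slope is one.
- A blocked gate of level $P_t+1$ has argument at most $\varepsilon^2-\varepsilon/4<0$.
- A gate of level at least $P_t+2$ has argument at most $-\varepsilon/4$.

Hence the blocks above $P_t$, and $y$, receive no force unless the token advances. If it advances to $l\le K$, then among these only $x_l$ receives a force, and that force is $ca_l$ with $c\ge\lambda\delta/B$. If it advances to $K+1$, then $y$ receives a force of at least $\lambda\delta/B$, which gives (c).

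While the token stays at $l\ge1$, the force on $x_l$ is $-\xi\varepsilon a_l$ from $\xi Q$, plus a nonnegative multiple of $a_l$ from gates of level $l$. By (2), the coefficient of $a_l$ remains at least

$$\varpi\lambda\delta/B-\xi=2\theta-\theta/4\ge\theta.\tag{6}$$

This proves (a) at time $t+1$.

For (b), suppose $P_{t+1}<l^*$. No gate of level $l^*$ has yet exerted a force. Every flag term has slope one at $v_t$, since its argument is at least $0.96\varepsilon-\varepsilon/10-\varepsilon/4$. Thus $b_j$ receives no force until its owner is first drawn, and it then receives $\lambda\delta/B$. Later forces on it are at least $-\xi$. The calculation (6) gives (b).

*Case $P_t=K+1$.* Now $\partial_yQ(w_t)=4/3$, so $1/\nu_t\in[0.59,0.6]$. At $v_t$ we have $z\in[0.569,0.6]$ and $y\in[0,0.802]$. The first ramp in $\Lambda$ has slope one and the second has slope zero. Gates can only push $y$ upward. The force on $y$ is therefore at least

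$$\tfrac1{800}-\tfrac43\xi\ge\tfrac1{1000}.$$

Together with the force received on arrival, this preserves (c) by (2), and completes the induction.

Part 1 of the lemma is (a). If the token arrives by time $T/2$, then $y$ never receives a negative force, and it receives at least $1/1000$ at every step $t\ge T/2$. By (2), $y_T\ge\Gamma/1000$. ∎

We record two further properties of (4).

**(H1)** If $P_t\le K$, gates of level at least $P_t+2$ vanish near both $w_t$ and $v_t$. This was shown above.

**(H2)** A gate with $I=\emptyset$ and level $l\ge2$ contributes nothing to (4) near $w$, unless $\|w\|\le3$ and $\langle a_{l-1},x_{l-1}\rangle\ge\varepsilon/8$. Outside that ball, $\zeta$ vanishes. Inside it, $\lambda|r_l|\le\varepsilon/10$, and $\frac18+\frac1{10}<\frac14$.

**Remark** (Scale of the construction). For the standard schedule, $\varpi=1/(T+1)$, so every scale in (4) is inverse polynomial in $T$, $B$ and $K+D$. Adding a stabilizer $\nu_0\le\xi/1000$ to SAM's denominator replaces $\nu_t$ by $\nu_t+\nu_0/\xi$ and leaves all the estimates valid.

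### D.4 Proof of Theorem 3.3

We use two facts about the token.

**(T1)** Suppose that levels $1,\dots,r$ each have one gate, and that a training example $i$ owns none of them. The probability that the token reaches $r$ with no batch so far containing $i$ is at most $2^{-r}$. Indeed, at each level, the first batch containing either $i$ or the gate's owner must omit $i$. By symmetry this has conditional probability at most $1/2$.

**(T2)** Suppose that, in retraining, every level has a retained gate that is never blocked, and that $K+1\le0.34\,T_1$ with $T_1\ge200$. Then the token reaches $K+1$ by time $T/2$ with probability at least $0.93$. Indeed, its arrival time is dominated by a sum of $K+1$ independent geometric variables with parameter $B/m$. Measured in epochs, this sum has mean and variance at most $0.34\,T_1$. Chebyshev's inequality bounds the failure probability by $0.34/(0.16^2T_1)<0.07$.

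**The random instance.** Let $J=\lceil0.3\,T_1\rceil$, $K=J+6$, $l^*=6$, $D=1$, and

$$p=\big\lceil1152\,\varepsilon^{-2}\ln(100\,TBK)\big\rceil.$$

The dimension is $Kp+3=O(T_1^2\log(TB))$. Fix $\mathcal F$ and let one of its examples own the flag. Independently draw vectors $a_l$ uniformly from $\{\pm p^{-1/2}\}^p$ and owners $i_1,\dots,i_{K+1}$ uniformly from $\mathcal R$.

Each level $l\le K$ has one gate, owned by $i_l$. The flag blocks the gate at level six. A bit $\sigma$ determines the last level: it has one gate, owned by $i_{K+1}$, if $\sigma=1$, and none if $\sigma=0$.

Define the 1-Lipschitz function

$$f(w)=\min\{\Delta,\max\{0,y\}\}.$$

The flag is never raised in retraining, and $K+1\le0.3\,T_1+8\le0.34\,T_1$. Lemma 3.2 and (T2) give

$$\mathbb Ef(w^{\mathcal R})=0\ \text{ if }\sigma=0,\qquad\mathbb Ef(w^{\mathcal R})\ge0.93\,\Delta\ \text{ if }\sigma=1.\tag{7}$$

**An experiment that does not depend on $\sigma$.** Give the unlearner the pretraining record produced using only the gates of levels at most six. Answer its queries with the help of a counter $L$, initially six. On query $(i,w)$, first increase $L$ by one if $L<K$ and $i=i_{L+1}$. Then answer using only the gates of levels at most $L$.

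This experiment never uses $\sigma$. Couple it to the real one using the same owners, vectors, batches and random coins. By (H1) and (H2), the two outputs agree unless one of the following events occurs.

1. *The token reaches level six in pretraining.* It must first reach level five with the flag lowered. By (T1), this has probability at most $1/32$.

2. *A query guesses an unrevealed vector.* By this we mean that a query in the modified experiment has $\|w\|\le3$ and $\langle a_l,x_l\rangle\ge\varepsilon/8$, for some $l$ above the value of $L$ just before the query. Given the history, such an $a_l$ is still uniform. Hoeffding's inequality and a union bound give probability at most $qK\exp(-p\varepsilon^2/1152)\le0.01$.

3. *The counter reaches $K$.* Extend the query sequence by cycling through $\mathcal R$, and let $\tau_1,\dots,\tau_J$ be the numbers of queries needed for successive increments. At the start of each stage, the next owner is uniform on $\mathcal R$. Unsuccessful queries reveal only that their indices are not that owner. Thus $\Pr(\tau_j\le r\mid\text{past})\le r/m$, and $\min\{\tau_j,m\}/m\in[0,1]$ has conditional mean at least $1/2$. Since $q\le T_1m/10\le Jm/3$ and $J\ge60$, the Azuma–Hoeffding inequality gives
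$$\Pr\Big(\sum_j\tau_j\le q\Big)\le e^{-J/18}<0.036.$$

These probabilities sum to less than $0.08$.

**Conclusion.** Let $\bar f$ be the mean of $f$ at the output of the modified experiment. Average over the random instance and apply (7):

$$\mathbb E[f(\widehat w)-f(w^{\mathcal R})]\ge\bar f-0.08\Delta\quad(\sigma=0),\qquad\mathbb E[f(w^{\mathcal R})-f(\widehat w)]\ge0.85\Delta-\bar f\quad(\sigma=1).$$

The right-hand sides sum to $0.77\Delta$. Hence some fixed instance has $|\mathbb Ef(\widehat w)-\mathbb Ef(w^{\mathcal R})|\ge\Delta/3$. Since $f$ is 1-Lipschitz, the error on that instance is at least $\Delta/3$. ∎

### D.5 Proof of Theorem 3.4

Let $h=\lfloor\log_2(n/4)\rfloor$ and $N=2^h$, so that $n/8<N\le n/4$. Take $p=1$, $a_l=1$, $K=\lceil\log_2(100h)\rceil$ and $l^*=K+1$. Use $D=2h$ flags, indexed by $\{1,\dots,h\}\times\{0,1\}$. The dimension is $O(\log n)$.

For $j\in\{0,1\}^h$, put $I_j=\{(r,j_r):1\le r\le h\}$, and draw independent uniform bits $\sigma_j$. Assign the following roles to distinct examples:

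- Each flag has its own owner.
- One example owns a gate at each level $1,\dots,K$.
- There is one *answer example* for each $j$. It owns the gate $(K+1,I_j)$ if $\sigma_j=1$, and nothing otherwise.
- There are $k-h$ padding examples, which own nothing.

This uses $h+k+N+1\le n$ examples, and the remaining ones also own nothing. Request $\mathcal F_j$ deletes the padding and the owners of the flags in $I_j$.

Consider retraining after this request. If $\sigma_j=1$, the gate of answer example $j$ is never blocked. Since $K+1\le\log_2\log_2n+9\le0.34\,T_1$, (T2) gives $\mathbb Ef(w^{\mathcal R})\ge0.93\Delta$.

If $\sigma_j=0$, every gate of level $K+1$ has a blocking flag whose owner is retained. By (T1), except with probability $h2^{-K}\le0.01$, the token does not reach $K$ before all $h$ such flags are raised. Hence $\mathbb Ef(w^{\mathcal R})\le0.01\Delta$.

Suppose that a scheme has error below $\Delta/3$ on all these datasets and requests. On request $\mathcal F_j$, guess $\sigma_j=1$ with probability $f(\widehat w)/\Delta$. This guess is wrong with probability at most $\frac13+\frac12(0.07+0.01)<0.38$.

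Order each retain set with the answer examples first. Let $U$ be the list of $s$ sampled positions, whose law does not depend on $j$. Let $\sigma_U$ be the bits of the sampled answer examples, and let $Z$ be the stored string. For every $j$, the scheme's input is a function of $j$ and $V=(Z,U,\sigma_U)$. Since $U$ is independent of $\sigma$, the mutual information $\mathsf I(\sigma;V)$ is at most $M+s$ bits.

Let $\mathsf h_2$ denote binary entropy. Independence of the bits and Fano's inequality give

$$M+s\ge\sum_j\mathsf I(\sigma_j;V)\ge N\big(1-\mathsf h_2(0.38)\big)>0.04\,N>n/200.$$

This contradicts the hypothesis. ∎

### D.6 Proof of Proposition 3.5

Let $\gamma=k/n$, and let $\Phi_{\mathcal S}$ and $\Phi_{\mathcal R}$ be the two sharpness-aware objectives. Both are 1-strongly convex. The function $g=\mathcal L(\cdot,\mathcal F)-\mathcal L(\cdot,\mathcal R)$ is 2-Lipschitz, and $\mathcal L(\cdot,\mathcal S)=\mathcal L(\cdot,\mathcal R)+\gamma g$. Therefore

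$$|\Phi_{\mathcal S}(w)-\Phi_{\mathcal R}(w)-\gamma g(w)|\le2\gamma\quad\text{for all }w.$$

Let $r$ be the distance between the two minimizers. Adding their strong convexity inequalities gives $r^2\le2\gamma r+4\gamma$. Since $\gamma\le1/2$, we get $r\le\gamma+\sqrt{\gamma^2+4\gamma}\le3\sqrt\gamma$.

For the lower bound, put $a=\sqrt\gamma/2$. In one dimension, take the retain loss $2aH_2(|w|)$ and the forget loss $2aH_2(|w|)-w/4$. Both satisfy Assumption 2.1. By symmetry, $w^\sharp(\mathcal R)=0$. Since $\gamma/4=a^2$, for $|w|\le1$ we have

$$\Phi_{\mathcal S}(w)=\frac a2w^2-a^2w+a|w-a|+\frac a2+\frac12w^2.$$

Its subdifferential at $w=a$ is $[0,2a]$, which contains zero. Hence $w^\sharp(\mathcal S)=\sqrt\gamma/2$. ∎
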